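\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Spt}{Spt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Monge-Kantorovich optimal transport problems\\ with two stratified marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uniqueness for the optimal transport problem
\[
\inf\left\{\int h(x-y)\,d\lambda\ :\ \lambda\in\Pi(\mu,\nu)\right\},
\]
where $h$ is strictly convex on $\R^{n+1}$ and the marginals are spread over parallel hyperplanes, called layers. Ahmadpoor and Moameni proved uniqueness when $\mu$ has one layer and $\nu$ has finitely many. We allow both marginals to have arbitrarily many layers, and we determine exactly the costs for which the solution is always unique. They are those satisfying
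\[
h(a-b+c)+h(b)\le h(a)+h(c)
\]
whenever $h$ has a common subgradient along the layers at $a,b,c$, and the layer of $b$ lies between those of $a$ and $c$. We prove this inequality for $h(v)=|v|^q$ and every $1<q<\infty$. We also show that uniqueness holds for all strictly convex costs, with $J$ source layers and $K$ target layers, if and only if $(J-1)(K-1)\le1$. Neither differentiability of $h$ nor compactness of the supports is required.
\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be Borel probability measures on $\R^{n+1}$, $n\ge1$, and let $\Pi(\mu,\nu)$ be the set of measures on $\R^{n+1}\times\R^{n+1}$ with these marginals. For a strictly convex function $h:\R^{n+1}\to[0,\infty)$, the Monge-Kantorovich problem is
\begin{equation}\tag{MKP}\label{MKP}
\inf\left\{\int h(x-y)\,d\lambda(x,y)\ :\ \lambda\in\Pi(\mu,\nu)\right\}.
\end{equation}
If $\mu$ is absolutely continuous with respect to the Lebesgue measure $\mathcal L^{n+1}$, then the theory of Gangbo and McCann \cite{GM1} gives a unique solution, induced by a map.

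Mass that sits on a hypersurface may have to split, and uniqueness then becomes a separate question. For the quadratic cost, it was established in \cite{GM2} on the boundary of a strictly convex body, and by McCann and Rifford \cite{MR} on finitely many nested boundaries of this kind. General criteria in terms of the support of the plan can be found in \cite{AKM,BC,HW,MR,MoR}, and for constrained problems in \cite{MT}. Using the criterion of \cite{MoR}, Ahmadpoor and Moameni \cite[Theorem 3.1]{AM} treated every differentiable strictly convex $h$ in the following situation. The marginals are compactly supported, $\mu$ has a density on one hyperplane, and $\nu$ is carried by $K$ hyperplanes parallel to it, with a density on all but possibly one of them. They showed that the solution is unique and lies on $K$ graphs. To our knowledge this is the strongest earlier result for such costs on parallel layers. Its proof depends on the source having a single layer, so that a typical point of a layer where $\nu$ has a density receives mass from one point only.

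In this paper both marginals have several layers, and mass may split and merge at the same time. We call a measure \emph{stratified} if, roughly speaking, it has a density along each hyperplane $\R^n\times\{t\}$; the distribution of the height $t$ is arbitrary. We obtain three results.

The first identifies the costs for which uniqueness persists. By Theorems \ref{TH-MAIN} and \ref{TH-CHAR}, the solution of \eqref{MKP} is unique for all stratified marginals if and only if $h$ satisfies the three-point inequality \eqref{T} below. As in \cite{AM}, the target may be completely arbitrary on one layer, and the solution lies on one graph per target layer.

The second, Theorem \ref{TH-POWER}, verifies \eqref{T} for $h(v)=|v|^q$, $1<q<\infty$. Thus, for each of these exponents, the optimal plan defining the $q$-Wasserstein distance between two stratified measures is unique. Radial symmetry alone does not imply \eqref{T}.

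The third concerns the whole class of strictly convex costs. By Corollary \ref{COR-JK}, uniqueness holds throughout this class for $J$ source layers and $K$ target layers exactly when $(J-1)(K-1)\le1$. The theorem of \cite{AM} belongs to the case $J=1$. For $J=2$ and $K=3$ we give a counterexample with a smooth, uniformly convex cost.

Our method follows the idea, developed in \cite{HW,BC,MR}, that non-uniqueness produces long alternating chains in the support of an optimal plan. For the quadratic cost and finitely many layers, one could bound the length of these chains by adapting \cite[Section 2]{MR}. In our setting they can be infinite (Example \ref{EX-STAIR}). We use instead that a horizontal subgradient of $h$ is conserved along a chain, and that \eqref{T} then forces the heights to be monotone.

Section \ref{SEC-PRE} contains the definitions and tools. In Section \ref{SEC-MAIN} we prove the uniqueness theorem and its optimality. Section \ref{SEC-RAD} deals with radial costs, and Section \ref{SEC-APP} gives applications. Two technical lemmas are proved in Section \ref{SEC-APPENDIX}.

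\section{Preliminaries}\label{SEC-PRE}

We write $x=(x',\bar x)\in\R^n\times\R$ and call $\bar x$ the \emph{height} of $x$. A vector $\xi\in\R^n$ is identified with $(\xi,0)$. The \emph{layers} are the hyperplanes $L_t=\R^n\times\{t\}$, and a measure \emph{has at most $K$ layers} if it is concentrated on $K$ of them.

\begin{definition}
A Borel set $E\subseteq\R^{n+1}$ is \emph{thin} if each section $\{z\in\R^n:(z,t)\in E\}$ is $\mathcal L^n$-null. It is \emph{very thin} if each section is covered by countably many Lipschitz graphs of dimension $n-1$ (by countably many points if $n=1$). A finite Borel measure is \emph{stratified} if it vanishes on thin sets, and \emph{weakly stratified} if it vanishes on very thin sets.
\end{definition}

By Fubini's theorem, every finite measure $f(x)\,d\mathcal L^n(x')\,d\rho(\bar x)$, with $\rho$ a $\sigma$-finite measure on $\R$, is stratified. This includes measures with densities on countably many layers, measures with a density on $\R^{n+1}$, and their sums.

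We start with the classical description of optimal plans. Existence is \cite[Theorem 4.1]{V}. The rest combines \cite[Theorems 2.3 and 2.7]{GM1}: for a continuous non-negative cost, the support of an optimal plan of finite cost is cyclically monotone, and hence lies in the superdifferential of a potential.

\begin{lemma}\label{LEM-POT}
If the infimum in \eqref{MKP} is finite, then it is attained. Let $\lambda$ be a minimizer, and let $X$ and $Y$ be the two projections of $\Spt(\lambda)$. There are $\varphi:X\to\R$ and $\psi:Y\to\R$ such that $\varphi(x)+\psi(y)\le h(x-y)$ on $X\times Y$ and
\[
\Spt(\lambda)\subseteq\cS:=\{(x,y)\in X\times Y\ :\ \varphi(x)+\psi(y)=h(x-y)\}.
\]
\end{lemma}

For $p\in\R^n$ we set
\[
h_p(v)=h(v)-\langle p,v'\rangle,\qquad
\Gamma_p=\{v\in\R^{n+1}\ :\ h_p(v)\le h_p(v+\xi)\ \text{ for all }\xi\in\R^n\}.
\]
If $h$ is differentiable, then $\Gamma_p=\{\nabla'h=p\}$, where $\nabla'$ is the gradient in the first $n$ variables. By strict convexity,
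\begin{equation}\label{ONE}
\Gamma_p\text{ contains at most one point of each layer.}
\end{equation}

\begin{definition}
The function $h$ satisfies the \emph{three-point inequality} if, for every $p\in\R^n$,
\begin{equation}\tag{T}\label{T}
h(a-b+c)+h(b)\le h(a)+h(c)\qquad\text{for all }a,b,c\in\Gamma_p\text{ with }\bar a>\bar b>\bar c.
\end{equation}
\end{definition}

The inequality is symmetric in $a$ and $c$, and is unchanged when $h$ is replaced by $h_p$. The next lemma shows in particular that it holds strictly whenever $a-b+c$ also belongs to $\Gamma_p$.

\begin{lemma}\label{LEM-FOUR}
Let $a,c\in\R^{n+1}$ and $b,d\in\Gamma_p$. If $\bar b+\bar d=\bar a+\bar c$ and $\bar b$ lies strictly between $\bar a$ and $\bar c$, then
\[
h_p(b)+h_p(d)<h_p(a)+h_p(c).
\]
\end{lemma}
\begin{proof}
There is $\theta\in(0,1)$ such that $b$ has the same height as $(1-\theta)a+\theta c$. Hence
\[
h_p(b)\le h_p((1-\theta)a+\theta c)<(1-\theta)h_p(a)+\theta h_p(c).
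\]
The point $d$ has the same height as $\theta a+(1-\theta)c$, so $h_p(d)<\theta h_p(a)+(1-\theta)h_p(c)$. Add the two inequalities.
\end{proof}

The following two lemmas are proved in Section \ref{SEC-APPENDIX}. The first provides the conserved quantity, and the second turns non-uniqueness into a stationary chain.

\begin{lemma}\label{LEM-DIFF}
In Lemma \ref{LEM-POT}, the functions $\varphi$ and $\psi$ are Borel. There are Borel sets $M\subseteq X$, $N\subseteq Y$ and Borel maps $P:M\to\R^n$, $Q:N\to\R^n$ such that, for every $(x,y)\in\cS$,
\begin{enumerate}
\item[(i)] $x-y\in\Gamma_{P(x)}$ if $x\in M$, and $x-y\in\Gamma_{Q(y)}$ if $y\in N$;
\item[(ii)] $P(x)=Q(y)$ if $x\in M$ and $y\in N$.
\end{enumerate}
They can be chosen so that $X\setminus M$ and $Y\setminus N$ are thin, and very thin if $h$ is differentiable.
\end{lemma}

\begin{lemma}\label{LEM-CHAIN}
Suppose that two different elements of $\Pi(\mu,\nu)$ are concentrated on a Borel set $G$. Then there is a stationary random sequence $(x_i,y_i)_{i\ge0}$ such that, almost surely,
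\[
(x_i,y_i)\in G,\qquad (x_{i+1},y_i)\in G,\qquad x_{i+1}\ne x_i,\qquad y_{i+1}\ne y_i\qquad\text{for all }i\ge0.
\]
\end{lemma}

\section{Strictly convex costs on multi-layer source and target spaces}\label{SEC-MAIN}

We now state the uniqueness theorem. Case (a) is a modest extension of \cite[Theorem 3.1]{AM}, which it contains. Cases (b) and (c) allow several layers on both sides.

\begin{theorem}\label{TH-MAIN}
Let $h:\R^{n+1}\to[0,\infty)$ be strictly convex, and let $\mu,\nu$ be Borel probability measures for which the infimum in \eqref{MKP} is finite. Assume that
\begin{itemize}
\item $\mu$ is stratified;
\item for some $t_*\in\R$, the restriction of $\nu$ to $\R^{n+1}\setminus L_{t_*}$ is stratified.
\end{itemize}
Then \eqref{MKP} has a unique solution in each of the following cases:
\begin{enumerate}
\item[(a)] $\mu$ or $\nu$ has only one layer;
\item[(b)] $\mu$ and $\nu$ have at most two layers each, and $\nu$ is stratified;
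\item[(c)] $h$ satisfies \eqref{T}.
\end{enumerate}
If $\nu$ is concentrated on finitely or countably many layers $L_{t_k}$, then the solution is concentrated on the union of the graphs of Borel maps $T_k:\R^{n+1}\to L_{t_k}$. If $h$ is differentiable, then ``stratified'' may be replaced throughout by ``weakly stratified''.
\end{theorem}

\begin{proof}
Suppose that $\lambda_1\ne\lambda_2$ are minimizers. Apply Lemmas \ref{LEM-POT} and \ref{LEM-DIFF} to the minimizer $\lambda=(\lambda_1+\lambda_2)/2$. Under either version of the hypotheses, $\lambda_1$ and $\lambda_2$ are concentrated on
\[
G=\cS\cap\big(M\times(N\cup L_{t_*})\big).
\]
Let $(x_i,y_i)$ be the sequence given by Lemma \ref{LEM-CHAIN}. All statements about it are meant almost surely.

The distinct vectors $x_{i+1}-y_i$ and $x_{i+1}-y_{i+1}$ belong to $\Gamma_{P(x_{i+1})}$. If $y_i\in N$, the distinct vectors $x_i-y_i$ and $x_{i+1}-y_i$ belong to $\Gamma_{Q(y_i)}$. Therefore \eqref{ONE} gives
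\begin{equation}\label{STEP}
\bar y_{i+1}\ne\bar y_i\quad\text{for all }i,\qquad\qquad \bar x_{i+1}\ne\bar x_i\quad\text{whenever }y_i\in N.
\end{equation}
We obtain a contradiction in each of the three cases.

\medskip\noindent\textbf{Case (a).}
By \eqref{STEP}, $\nu$ cannot have only one layer. If $\mu$ has only one layer, then the second part of \eqref{STEP} shows that no $y_i$ belongs to $N$. All the $y_i$ then have height $t_*$, which contradicts the first part.

\medskip\noindent\textbf{Case (b).}
Here $\nu(N)=1$, so we may take $G=\cS\cap(M\times N)$ instead. By Lemma \ref{LEM-DIFF}, all the vectors $P(x_i)$ and $Q(y_i)$ equal one random vector $p$. By \eqref{STEP}, both $(\bar x_i)$ and $(\bar y_i)$ alternate between two values. It follows from \eqref{ONE} that the sequences $(x_i-y_i)$ and $(x_{i+1}-y_i)$ in $\Gamma_p$ are $2$-periodic.

The Borel function $u(x)=\varphi(x)-\langle P(x),x'\rangle$ on $M$ satisfies
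\[
u(x_{i+1})-u(x_i)=h_p(x_{i+1}-y_i)-h_p(x_i-y_i).
\]
Hence $u(x_{2j})=u(x_0)+j\Delta$ for all $j$, where
\[
\Delta=\big[h_p(x_1-y_0)+h_p(x_2-y_1)\big]-\big[h_p(x_0-y_0)+h_p(x_1-y_1)\big].
\]
The heights in the first bracket are $\bar x_1-\bar y_0$ and $\bar x_0-\bar y_1$. Those in the second are $\bar x_0-\bar y_0$ and $\bar x_1-\bar y_1$. The two pairs have the same midpoint, and their gaps $|(\bar x_1-\bar x_0)\pm(\bar y_1-\bar y_0)|$ are different by \eqref{STEP}. So one pair lies strictly between the members of the other, and Lemma \ref{LEM-FOUR} gives $\Delta\ne0$. Thus $|u(x_{2j})|\to\infty$. This is impossible, because the real random variables $u(x_{2j})$ all have the same law.

\medskip\noindent\textbf{Case (c).}
Let $x\ne x^*$ be in $M$, let $y\in N$, and let $y^*\in Y\setminus\{y\}$. We claim that
\begin{equation}\label{TURN}
(x,y),\ (x,y^*),\ (x^*,y)\in\cS\quad\Longrightarrow\quad(\bar x^*-\bar x)(\bar y^*-\bar y)<0.
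\end{equation}
Indeed, $p:=P(x)=Q(y)=P(x^*)$, and the vectors
\[
a=x-y^*,\qquad b=x-y,\qquad c=x^*-y
\]
belong to $\Gamma_p$. The product in \eqref{TURN} equals $(\bar c-\bar b)(\bar b-\bar a)$, which is non-zero by \eqref{ONE}. Suppose that it is positive, so that $\bar b$ lies strictly between $\bar a$ and $\bar c$. For $d=a-b+c=x^*-y^*$ we have
\[
h(d)\ge\varphi(x^*)+\psi(y^*)=h(a)-h(b)+h(c).
\]
By \eqref{T} this is an equality. Hence $(x^*,y^*)\in\cS$, and so $d\in\Gamma_{P(x^*)}=\Gamma_p$. But then Lemma \ref{LEM-FOUR} gives $h(b)+h(d)<h(a)+h(c)$, a contradiction. This proves \eqref{TURN}.

Let $i\ge1$ be such that $\bar y_i\ne t_*$. Then $y_i\in N$. Apply \eqref{TURN} with $y=y_i$, first to $(x,x^*,y^*)=(x_i,x_{i+1},y_{i-1})$ and then to $(x,x^*,y^*)=(x_{i+1},x_i,y_{i+1})$. We find that
\[
\bar y_i-\bar y_{i-1},\qquad \bar x_{i+1}-\bar x_i,\qquad \bar y_{i+1}-\bar y_i
\]
have the same sign. So the sequence $(\bar y_i)$, which moves at every step by \eqref{STEP}, can change direction only at the value $t_*$. If it takes this value, then by induction it moves monotonically away from $t_*$ afterwards. In every case it is eventually monotone. Consequently
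\[
\arctan\bar y_{i+1}-\arctan\bar y_i\longrightarrow0.
\]
These differences all have the same law, so they vanish. This contradicts \eqref{STEP}, and uniqueness is proved.

\medskip
Finally, let $\cS$ and $M$ be associated with the unique solution. By Lemma \ref{LEM-DIFF} and \eqref{ONE}, the first projection is injective on the Borel set $\cS\cap(M\times L_{t_k})$. By the Lusin--Souslin theorem, this set is the graph of a Borel map defined on a Borel set. Extending the map by a constant gives $T_k$, and these graphs together carry the solution.
\end{proof}

\subsection{Optimality of Theorem \ref{TH-MAIN}}

We show that \eqref{T} cannot be weakened, that the numbers of layers in (a) and (b) cannot be increased, and that the layers must have codimension one. All counterexamples come from thickening a finite cycle.

\begin{lemma}\label{LEM-CYCLE}
Let $m\ge3$ and $p\in\R^n$. Let $x_1,\dots,x_m$ be distinct points, and let $y_1,\dots,y_m$ be distinct points, with indices taken modulo $m$. Suppose that there are numbers $u_i$ and $s_k$ such that
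\begin{align*}
&h(x_i-y_k)=u_i-s_k\ \text{ and }\ x_i-y_k\in\Gamma_p&&\text{if }i\in\{k,k+1\},\\
&h(x_i-y_k)>u_i-s_k&&\text{otherwise.}
\end{align*}
Let $B\subseteq\R^n$ be a sufficiently small closed ball centered at $0$. Let $\mu$ and $\nu$ be the normalized $n$-dimensional Lebesgue measures on $\bigcup_i(x_i+B)$ and $\bigcup_k(y_k+B)$. Then \eqref{MKP} has more than one solution.
\end{lemma}
\begin{proof}
For small $B$, the sets $x_i+B$ are disjoint, and so are the sets $y_k+B$. For $\xi,\zeta\in B$ put
\[
\varphi(x_i+\xi)=u_i+\langle p,\xi\rangle,\qquad\psi(y_k+\zeta)=-s_k-\langle p,\zeta\rangle.
\]
Then $\varphi(x_i+\xi)+\psi(y_k+\zeta)\le h(x_i-y_k+\xi-\zeta)$. For $i\in\{k,k+1\}$ this follows from $x_i-y_k\in\Gamma_p$, with equality when $\xi=\zeta$. For the other pairs it follows from continuity, since $B$ is small. The maps $x_i+\xi\mapsto y_i+\xi$ and $x_i+\xi\mapsto y_{i-1}+\xi$ both push $\mu$ forward to $\nu$, and both attain the lower bound $\int\varphi\,d\mu+\int\psi\,d\nu$.
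\end{proof}

\begin{theorem}\label{TH-CHAR}
For a strictly convex $h:\R^{n+1}\to[0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $h$ satisfies \eqref{T}.
\item[(ii)] \eqref{MKP} has a unique solution for all stratified $\mu,\nu$ for which the infimum is finite.
\item[(iii)] \eqref{MKP} has a unique solution for all compactly supported stratified $\mu,\nu$ with at most three layers each.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{TH-MAIN} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that \eqref{T} fails for $a_1,a_2,a_3\in\Gamma_p$ with $\bar a_1>\bar a_2>\bar a_3$. Then, with indices modulo $3$,
\begin{equation}\label{HEX}
h(a_{k-1}-a_k+a_{k+1})>h(a_{k-1})-h(a_k)+h(a_{k+1}),\qquad k=1,2,3.
\end{equation}
For $k=2$ this is our assumption. For $k=1$ and $k=3$ it follows from Lemma \ref{LEM-FOUR}, because the heights of $a_{k-1}$ and $a_{k+1}$ lie strictly between those of $a_k$ and $a_{k-1}-a_k+a_{k+1}$. Set
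\[
x_i=a_{i-1}+a_i,\qquad u_i=h(a_{i-1})+h(a_i),\qquad y_k=a_k,\qquad s_k=h(a_k).
\]
Then $x_k-y_k=a_{k-1}$, $x_{k+1}-y_k=a_{k+1}$ and $x_{k+2}-y_k=a_{k-1}-a_k+a_{k+1}$. By \eqref{HEX}, Lemma \ref{LEM-CYCLE} applies with $m=3$, so (iii) fails.
\end{proof}

\begin{example}\label{EX-23}
For every $n\ge1$ we construct a smooth, uniformly convex $h$ for which uniqueness fails with two source layers and three target layers. Write $z$ and $t$ for the first and last coordinates of $v\in\R^{n+1}$, and identify $(z,t)$ with $ze_1+te_{n+1}$. Let
\[
W=\{(0,0),(0,1),(2,3),(3,4),(0,6)\},\qquad \omega(v)=\max\{-z,\ 4z-3t,\ 2z+3t-18\}.
\]
Note that $\omega\le0$ on $W$. Define
\[
h_0(v)=\max\Big\{\max_{w\in W}\Big[t^2-(t-\bar w)^2+\tfrac1{20}|v-w|^2\Big],\ \ 50\,\omega(v)-1+\tfrac1{20}|v|^2\Big\}.
\]
The term $w=0$ shows that $h_0\ge0$. At a point $w\in W$, the term indexed by $w$ equals $\bar w^2$. All the other terms are strictly smaller there, because $|w_1-w_2|^2\le10(\bar w_1-\bar w_2)^2$ for $w_1,w_2\in W$.

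The function $h_0-\frac1{20}|v|^2$ is thus a maximum of finitely many affine functions, and is affine near each point of $W$. Convolve it with an even non-negative mollifier of small support, and add $\frac1{20}|v|^2$ back. This gives $h\in C^\infty(\R^{n+1})$ with $D^2h\ge\frac1{10}I$, $h\ge h_0$, and $h=h_0$ near $W$. In particular:
\begin{itemize}
\item $W\subseteq\Gamma_0$, and $h(w)=\bar w^2$ for $w\in W$;
\item $h(v)\ge t^2$ if $t\in\{0,1,3,4,6\}$;
\item $h(v)\ge49$ if $\omega(v)\ge1$.
\end{itemize}
In the following table, the rows are labelled by $(x_i;u_i)$ and the columns by $(y_k;s_k)$, for $i,k=1,\dots,6$. The entries are $(x_i-y_k;\,u_i-s_k)$, and a star marks the cases $i\in\{k,k+1\}$.
\[
\small
\begin{array}{c|cccccc}
&(2,2;8)&(3,3;15)&(1,0;6)&(-2,2;26)&(-2,3;27)&(0,0;0)\\\hline
(2,3;9)&(0,1;1)^*&(-1,0;-6)&(1,3;3)&(4,1;-17)&(4,0;-18)&(2,3;9)^*\\
(5,6;24)&(3,4;16)^*&(2,3;9)^*&(4,6;18)&(7,4;-2)&(7,3;-3)&(5,6;24)\\
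(3,3;15)&(1,1;7)&(0,0;0)^*&(2,3;9)^*&(5,1;-11)&(5,0;-12)&(3,3;15)\\
(1,6;42)&(-1,4;34)&(-2,3;27)&(0,6;36)^*&(3,4;16)^*&(3,3;15)&(1,6;42)\\
(-2,3;27)&(-4,1;19)&(-5,0;12)&(-3,3;21)&(0,1;1)^*&(0,0;0)^*&(-2,3;27)\\
(0,6;36)&(-2,4;28)&(-3,3;21)&(-1,6;30)&(2,4;10)&(2,3;9)^*&(0,6;36)^*
\end{array}
\]
Every starred entry has the form $(w;\bar w^2)$ with $w\in W$. Every other entry $(z,t;r)$ has $r\le42$ and satisfies $r<t^2$, or $z\le-1$, or $(z,t)\in\{(1,1),(3,3),(1,6)\}$. In the last two situations $\omega\ge1$. Hence $h(z,t)>r$ for all these entries, and Lemma \ref{LEM-CYCLE} applies with $p=0$. The source has heights $3,6$ and the target has heights $0,2,3$.
\end{example}

\begin{corollary}\label{COR-JK}
Let $J,K\ge1$. The problem \eqref{MKP} has a unique solution for every strictly convex $h$ and all compactly supported stratified $\mu,\nu$ with at most $J$ and $K$ layers, respectively, if and only if $(J-1)(K-1)\le1$.
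\end{corollary}
\begin{proof}
The inequality means that $\min\{J,K\}=1$ or $J=K=2$, and then Theorem \ref{TH-MAIN} applies. Otherwise use Example \ref{EX-23}, if necessary after exchanging the marginals and replacing $h(v)$ by $h(-v)$.
\end{proof}

In higher codimension, no cost has property (iii) of Theorem \ref{TH-CHAR}.

\begin{proposition}
Let $l\ge2$ and let $h:\R^n\times\R^l\to[0,\infty)$ be strictly convex. There are compactly supported $\mu$ and $\nu$, each given by densities on three of the planes $\R^n\times\{t\}$, that admit more than one optimal plan.
\end{proposition}
\begin{proof}
Subtracting an affine function from $h$ does not change the optimal plans. So we may assume that $\min h=h(0)=0$, and then $h$ is coercive. The function $g(t)=\min_z h(z,t)$ is strictly convex and coercive. Hence $D=\{t\in\R^2\times\{0\}:g(t)\le1\}$ is a planar convex body whose boundary contains no segment.

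Let $t_1,t_2,t_3$ be the vertices of a triangle of largest area in $D$. The line through each vertex parallel to the opposite side supports $D$, and so meets $D$ only at that vertex. Therefore $g(t_k)=1$ and $g(t_{k-1}-t_k+t_{k+1})>1$. The minimum points $a_k$ of $h$ on $\R^n\times\{t_k\}$ then satisfy \eqref{HEX}. Lemma \ref{LEM-CYCLE} and the construction following \eqref{HEX} do not use that the height is a scalar, so they apply with $p=0$.
\end{proof}

\section{Radial costs with the three-point inequality}\label{SEC-RAD}

For the quadratic cost the sets $\Gamma_p$ are lines, and \eqref{T} follows at once from Lemma \ref{LEM-FOUR}. For the other powers of the distance they are curved when $p\ne0$, and $a-b+c$ need not lie on $\Gamma_p$. In this section we show that the inequality holds nevertheless.

\begin{theorem}\label{TH-POWER}
The function $h(v)=|v|^q$ satisfies \eqref{T} for every $1<q<\infty$. So does $h(v)=\Phi(|v|^2)$ for every non-negative, convex and strictly increasing $\Phi\in C^1([0,\infty))$.
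\end{theorem}

\begin{proof}
In all these cases $\Gamma_0$ is the vertical axis, so Lemma \ref{LEM-FOUR} gives \eqref{T} for $p=0$. Let $p\ne0$. Then $\Gamma_p$ lies in the half-plane $\{z\,p/|p|+te_{n+1}:z>0\}$ and is symmetric under $t\mapsto-t$. We denote the coordinates of a point $v$ in this plane by $(z_v,t_v)$. Throughout, $t_a>t_b>t_c$ and $d=a-b+c$.

\medskip\noindent\textbf{Step 1: the costs $\Phi(|v|^2)$, which include the powers $q\ge2$.}
The equation of $\Gamma_p$ is $2\Phi'(|v|^2)z_v=|p|$. For $v,w\in\Gamma_p$ we have
\begin{equation}\label{ORDER}
|t_v|\le|t_w|\quad\Longrightarrow\quad|v|\le|w|\ \text{ and }\ z_v\ge z_w.
\end{equation}
Indeed, $|v|>|w|$ would give $z_v\le z_w$ and hence $|v|\le|w|$. So $|v|\le|w|$, and the equation gives $z_v\ge z_w$. Reflecting and exchanging $a$ with $c$ if necessary, we assume that $t_a\ge|t_c|$. Then also $t_a>|t_b|$.

Suppose first that $|t_b|\ge|t_c|$. By \eqref{ORDER}, $|c|\le|b|\le|a|$ and $z_a\le z_b\le z_c$. Thus $\langle a-b,b-c\rangle\ge0$, and
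\[
|d|^2=|a|^2-|b|^2+|c|^2-2\langle a-b,b-c\rangle\le|a|^2-|b|^2+|c|^2.
\]
Since $\Phi$ is increasing and convex, and $|b|^2$ lies between $|c|^2$ and $|a|^2$, we obtain \eqref{T}.

Suppose next that $|t_b|<|t_c|$. Then $t_c<0$, and \eqref{ORDER} gives $|b|\le|c|$ and $z_b\ge z_c$. Hence $(z_b-z_c)^2\le z_b^2-z_c^2\le t_c^2-t_b^2$, and
\[
|b-c|^2\le t_c^2-t_b^2+(t_b-t_c)^2=2|t_c|(t_b-t_c)\le2\langle a,b-c\rangle.
\]
This says that $|d|\le|a|$. Together with $|b|\le|c|$, it gives \eqref{T}.

\medskip\noindent\textbf{Step 2: reduction of the case $1<q<2$ to a scalar inequality.}
Put $\eps=q-1\in(0,1)$. By homogeneity we may take $h(v)=|v|^q/q$ and $|p|=1$. Then $\nabla h(v)=|v|^{\eps-1}v$, and $\Gamma_p$ is parametrized by
\[
\gamma(\tau)=(1+\tau^2)^{\frac{1-\eps}{2\eps}}(1,\tau),\qquad\tau\in\R.
\]
The derivative $\gamma'(\tau)$ is a positive multiple of $\big((1-\eps)\tau,\ \eps+\tau^2\big)$. So the height increases with $\tau$. Moreover, since $\eps+\tau^2\ge2\sqrt\eps\,|\tau|$,
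\begin{equation}\label{SLOPE}
|t_v-t_w|\ge m|z_v-z_w|\quad\text{for }v,w\in\Gamma_p,\qquad\text{where }m=\frac{2\sqrt\eps}{1-\eps}.
\end{equation}

Fix $b=\gamma(\tau_0)$ and consider the $C^1$ function
\[
F(\alpha,\beta)=h(\gamma(\alpha))+h(\gamma(\beta))-h(b)-h(\gamma(\alpha)-b+\gamma(\beta)).
\]
It vanishes when $\alpha=\tau_0$ or $\beta=\tau_0$. If \eqref{T} fails with middle point $b$, then $F$ has a negative minimum on some rectangle $[\tau_0,\alpha_0]\times[\beta_0,\tau_0]$. At a minimum point,
\[
\alpha>\tau_0>\beta\qquad\text{and}\qquad\partial_\alpha F\le0\le\partial_\beta F.
\]
The reflection $(\alpha,\tau_0,\beta)\mapsto(-\beta,-\tau_0,-\alpha)$ preserves these conditions, so we may assume that $\alpha\ge|\beta|$. In particular $\alpha>0$. We shall reach a contradiction by proving $\partial_\alpha F>0$.

Let $a=\gamma(\alpha)$, $c=\gamma(\beta)$, and let $\theta=\arctan\alpha$ be the polar angle of $a$. Since $z_b,z_c\in(0,z_a]$ and $-t_a\le t_c<t_d<t_a$, we have $|z_d-z_a|<z_a$ and $|t_d|<t_a$. It follows that $0<|d|<|a|+z_a$. Define
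\[
\rho=\frac{|d|}{|a|},\qquad\eta=1-\frac{t_d}{t_a},\qquad\delta=\left|\frac d{|d|}-\frac a{|a|}\right|.
\]
The preceding bounds, and \eqref{SLOPE} applied to $b-c=a-d$, give
\begin{equation}\label{BOUNDS}
0<\rho<1+\cos\theta,\qquad\eta>0,\qquad m|z_d-z_a|\le\eta\,t_a.
\end{equation}
The vector $\gamma'(\alpha)$ is a positive multiple of $w=(1-\eps)a/|a|^2+\eps\,e_{n+1}/t_a$, and
\[
\langle w,a\rangle=1,\qquad\langle w,d\rangle=(1-\eps)\rho\,(1-\delta^2/2)+\eps(1-\eta).
\]
Therefore $\partial_\alpha F=\langle\nabla h(a)-\nabla h(d),\gamma'(\alpha)\rangle$ has the sign of $\rho^{1-\eps}-\langle w,d\rangle$. So it remains to prove that
\begin{equation}\label{GOAL}
E(\rho):=(1-\eps)\rho+\eps-\rho^{1-\eps}\ <\ \eps\eta+\frac{1-\eps}2\,\rho\,\delta^2.
\end{equation}

\medskip\noindent\textbf{Step 3: proof of \eqref{GOAL}.}
We use the estimates
\begin{equation}\label{EST}
E(\rho)\le\eps(1-\rho)^2\quad\text{for }\rho>0,\qquad\quad E(\rho)\le\frac{\eps(1-\eps)}2(\rho-1)^2\quad\text{for }\rho\ge1.
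\end{equation}
The first follows from $\rho^{-\eps}\ge1-\eps(\rho-1)$. The second follows from $E(1)=E'(1)=0$ and $E''(\rho)=\eps(1-\eps)\rho^{-1-\eps}$. There are three cases.

\smallskip\noindent\emph{Case 1: $\alpha\le m$.}
Since $t_a=\alpha z_a$, \eqref{BOUNDS} gives $|z_d-z_a|\le\eta z_a$. Thus $|d-a|\le\eta|a|$, and so $|1-\rho|\le\eta$. As $|1-\rho|<1$ and $\eta>0$, we get $E(\rho)\le\eps(1-\rho)^2<\eps\eta$.

\smallskip\noindent\emph{Case 2: $\alpha>m$ and $\rho\le1$.}
Let $\theta+\chi$ be the polar angle of $d$. Then $|\sin\chi|\le\delta$, and
\[
1-\eta=\rho\,\frac{\sin(\theta+\chi)}{\sin\theta}=\rho\Big(\cos\chi+\frac{\sin\chi}\alpha\Big)\le\rho+\frac{\rho\delta}\alpha.
\]
Put $\kappa=1-\rho^2\in[0,1)$, so that $\eta>\kappa\eta\ge\kappa(1-\rho-\rho\delta/\alpha)$. Minimizing a quadratic polynomial in $\delta$, and then using $(1-\eps)\alpha^2\ge4\eps$, we find
\begin{align*}
\eps\eta+\frac{1-\eps}2\rho\delta^2
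&>\eps\kappa(1-\rho)+\rho\Big(\frac{1-\eps}2\delta^2-\frac{\eps\kappa}\alpha\delta\Big)
\ge\eps\kappa(1-\rho)-\frac{\rho\,\eps^2\kappa^2}{2(1-\eps)\alpha^2}\\
&\ge\eps(1-\rho)^2\Big(1+\rho-\frac{\rho(1+\rho)^2}8\Big)\ge\eps(1-\rho)^2\ge E(\rho).
\end{align*}

\smallskip\noindent\emph{Case 3: $\alpha>m$ and $\rho>1$.}
From $\tan\theta>m$ we get $\cos\theta<\frac{1-\eps}{1+\eps}$. By \eqref{BOUNDS}, $\rho<\frac2{1+\eps}$, and therefore $\sin^2\theta>\frac{4\eps}{(1+\eps)^2}>\eps\rho$. Moreover,
\[
\delta\ge\frac{t_a}{|a|}-\frac{t_d}{|d|}=\Big(1-\frac{1-\eta}\rho\Big)\sin\theta>\frac{\rho-1}\rho\,\sin\theta.
\]
Hence $\rho\delta^2>\eps(\rho-1)^2$, and \eqref{GOAL} follows from the second estimate in \eqref{EST}.
\end{proof}

\begin{example}
A differentiable, strictly convex radial cost need not satisfy \eqref{T}. Let $h(v)=H(|v|)$, where $H(0)=H'(0)=0$ and $H'$ is continuous and strictly increasing, with
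\[
H'(1)=1,\qquad H'(50)=\tfrac54,\qquad H'(55)=\tfrac53.
\]
In the plane spanned by $e_1$ and $e_{n+1}$, the points $a=(33,44)$, $b=(40,30)$ and $c=(1,0)$ belong to $\Gamma_{e_1}$. The vector $d=a-b+c=(-6,14)$ has length greater than $15$. Thus
\[
h(d)-h(c)\ge14>\tfrac{25}3\ge h(a)-h(b).
\]
By Theorem \ref{TH-CHAR}, uniqueness fails for this cost with three layers on each side.
\end{example}

\section{Applications}\label{SEC-APP}

We record what the preceding sections give for the costs that define Wasserstein distances.

\begin{corollary}\label{COR-W}
Let $1<q<\infty$. Let $h(v)=|Av|^q$ with $A$ an invertible matrix, or let $h(v)=\sum_j|v_j|^q$. Assume that $\mu$ is weakly stratified, that $\nu$ is weakly stratified outside one layer, and that the infimum in \eqref{MKP} is finite. Then \eqref{MKP} has a unique solution. If $\nu$ has at most $K$ layers, the solution is concentrated on $K$ graphs.
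\end{corollary}
\begin{proof}
For $A=I$, combine Theorems \ref{TH-MAIN} and \ref{TH-POWER}. In general, multiplying $A$ on the left by an orthogonal matrix, we may assume that $AL_0=L_0$. Then $A$ and $A^{-1}$ map layers to layers and very thin sets to very thin sets. So the case $A=I$ applies to $A\#\mu$ and $A\#\nu$. For $h(v)=\sum_j|v_j|^q$, the sets $\Gamma_p$ are vertical lines, and \eqref{T} follows from Lemma \ref{LEM-FOUR}.
\end{proof}

\begin{example}\label{EX-STAIR}
Let $\xi$ be uniformly distributed on $[0,1]^n$. Independently, let $(j,k)$ be a random element of $\{(j,k)\in\mathbb Z^2:j-k\in\{0,1\}\}$ that takes every value with positive probability. Let $\lambda$ be the law of $((\xi,j),(\xi,k))$. Its marginals are stratified. For points of integer height we have $|x-y|^q\ge\bar x-\bar y$, with equality on $\Spt(\lambda)$. If we choose $j$ integrable, this shows that $\lambda$ is optimal. By Corollary \ref{COR-W}, it is the only optimal plan.

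Here every source point splits its mass, and every target point receives mass from two sources. Each point of $\Spt(\lambda)$ lies on an infinite alternating chain. So uniqueness cannot be obtained by showing that long chains are negligible, as in \cite[Theorem 1.4]{MR}.
\end{example}

\section{Appendix}\label{SEC-APPENDIX}

\subsection{Differentiability of the potentials along the layers}

The localization below is the usual one for non-compact supports; compare \cite[Theorem 6.2.4]{AGS}. The cone argument for differentiable $h$ is standard in the study of singular sets of semiconcave functions; compare \cite{AAC}.

\begin{proof}[Proof of Lemma \ref{LEM-DIFF}]
For $R\in\mathbb N$, let $X_R$ and $Y_R$ be the projections of the part of $\Spt(\lambda)$ in the closed ball of radius $R$ about the origin. These compact sets increase to $X$ and $Y$. Given $x,x^*\in X_R$, choose $y\in Y_R$ with $(x,y)\in\cS$. Then
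\begin{equation}\label{SUPER}
\varphi(x^*)-\varphi(x)\le h(x^*-y)-h(x-y).
\end{equation}
Since $h$ is locally Lipschitz, $\varphi$ is Lipschitz on $X_R$. Likewise $\psi$ is Lipschitz on $Y_R$. Hence both functions are Borel, and $\cS$ is the increasing union of the compact sets $\cS_R=\cS\cap(X_R\times Y_R)$.

\medskip\noindent\textbf{General $h$.}
Let $\varphi_R$ be a Lipschitz extension of $\varphi|_{X_R}$ to $\R^{n+1}$. Let $M_R$ be the set of $x\in X_R$ such that $\{\xi\in\R^n:x+\xi\in X_R\}$ has density one at $0$ and $\xi\mapsto\varphi_R(x+\xi)$ is differentiable at $0$. Both conditions can be tested with rational parameters, so $M_R$ is Borel. The theorems of Lebesgue and Rademacher, applied in each layer, show that $X_R\setminus M_R$ is thin.

Put $M=\bigcup_RM_R$. For $x\in M$, let $P(x)=\nabla'\varphi_R(x)$, where $R$ is the least index with $x\in M_R$. Define $N$ and $Q(y)=-\nabla'\psi_R(y)$ in the same way. For $x\in M$ and $y\in N$ we then have
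\begin{equation}\label{EXPAND}
\varphi(x+\xi)=\varphi(x)+\langle P(x),\xi\rangle+o(|\xi|),\qquad
\psi(y+\xi)=\psi(y)-\langle Q(y),\xi\rangle+o(|\xi|),
\end{equation}
each for $\xi$ in a set of density one at $0$. For every unit vector $e\in\R^n$, such a set contains a sequence $\xi_j\to0$ with $\xi_j/|\xi_j|\to e$.

Let $(x,y)\in\cS$. If $x\in M$, then on a set of density one at $0$,
\[
h(x-y+\xi)-h(x-y)\ge\varphi(x+\xi)-\varphi(x)=\langle P(x),\xi\rangle+o(|\xi|).
\]
As $h$ is locally Lipschitz, its one-sided derivative at $x-y$ in each horizontal direction $e$ is at least $\langle P(x),e\rangle$. By convexity, $x-y\in\Gamma_{P(x)}$. The second half of (i) follows in the same way from $h(x-y-\xi)-h(x-y)\ge\psi(y+\xi)-\psi(y)$.

If $x\in M$ and $y\in N$, both expansions in \eqref{EXPAND} hold on a common set of density one at $0$. On this set,
\[
\varphi(x+\xi)+\psi(y+\xi)\le h(x-y)=\varphi(x)+\psi(y).
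\]
Thus $\langle P(x)-Q(y),e\rangle\le0$ for every $e$, which proves (ii).

\medskip\noindent\textbf{Differentiable $h$.}
In this case $h$ is $C^1$. Let $M$ be the set of $x\in X$ for which $\nabla'h(x-y)$ has the same value for all $y$ with $(x,y)\in\cS$, and call this value $P(x)$. Define $N$ and $Q$ symmetrically. Then (i) and (ii) are immediate.

For $R\in\mathbb N$ and distinct $p_1,p_2\in\mathbb Q^n$, put $\delta=|p_1-p_2|/8$. Let $E$ be the compact set of those $x$ for which there are $y_1,y_2$ with
\[
(x,y_j)\in\cS_R\quad\text{and}\quad|\nabla'h(x-y_j)-p_j|\le\delta,\qquad j=1,2.
\]
The set $X\setminus M$ is the union of these countably many sets $E$, so $M$ is Borel. By compactness of $\cS_R$, the map $P$ is continuous on $M\cap X_R$, and hence Borel on $M$.

Since $\nabla h$ is uniformly continuous on bounded sets, there is $r>0$ with the following property. If $x,x+\xi\in E$ with $\xi\in\R^n$ and $|\xi|\le r$, then \eqref{SUPER}, applied at both points, gives
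\[
|\varphi(x+\xi)-\varphi(x)-\langle p_j,\xi\rangle|\le2\delta|\xi|,\qquad j=1,2.
\]
Consequently $|\langle p_1-p_2,\xi\rangle|\le\frac12|p_1-p_2||\xi|$. Every subset of a section of $E$ with diameter at most $r$ therefore lies on a Lipschitz graph over $(p_1-p_2)^\perp$. So $X\setminus M$ is very thin. The same argument applies to $N$ and $Q$.
\end{proof}

\subsection{Stationary alternating chains}

Lemma \ref{LEM-CHAIN} is a probabilistic form of the familiar relation between non-uniqueness and alternating chains \cite{HW,BC,MR}. We include the short proof.

\begin{proof}[Proof of Lemma \ref{LEM-CHAIN}]
Let $\sigma^+-\sigma^-$ be the Jordan decomposition of the difference of the two plans. The measures $\sigma^\pm$ are non-zero, have the same marginals, and are concentrated on disjoint Borel sets $G^\pm\subseteq G$. Normalize them to be probability measures.

Define a Markov chain $x_0,y_0,x_1,y_1,\dots$ as follows. Draw $x_0$ from the common first marginal. Given $x_i$, draw $y_i$ from the conditional law of $\sigma^+$ given the first coordinate. Given $y_i$, draw $x_{i+1}$ from the conditional law of $\sigma^-$ given the second coordinate. Because the marginals agree, induction shows that $(x_i,y_i)$ has law $\sigma^+$ and $(x_{i+1},y_i)$ has law $\sigma^-$ for every $i$. Thus the sequence $(x_i,y_i)$ is stationary, and almost surely $(x_i,y_i)\in G^+$ and $(x_{i+1},y_i)\in G^-$ for all $i$. Since $G^+$ and $G^-$ are disjoint, $x_{i+1}\ne x_i$ and $y_{i+1}\ne y_i$.
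\end{proof}

\end{document}
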